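# Instance Specific Rejection Is Exponentially More Expressive than a Constant Rejection Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the instance specific rejection function of an abstain (reject option) classifier can be replaced by a constant bandwidth and a richer set of features. We show that the replacement can cost almost one feature per possible input. Consider the simplest form of the RISAN architecture of Kalra, Shah and Manwani, with an affine prediction head and a single ReLU rejection neuron. On $N$ points of $\mathbb R^D$, reproducing its classifiers with a constant bandwidth takes $N^{1-\Theta(1/D)}$ features in the worst case. On the Boolean cube it takes $2^D/\mathrm{poly}(D)$ features. The lower bounds hold for every feature map, without margin or norm assumptions. We also give a one hidden layer RISAN of width $3D+2$ that a constant bandwidth ReLU network of the same depth can match only with width $2^D/\mathrm{poly}(D)$, although a second layer of four neurons suffices. Finally, we derive consequences for the 0-d-1 risk, the double sigmoid risk and convex surrogates.

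## 1 Introduction

A classifier that can decline to answer is useful whenever an error costs much more than a referral. Most such classifiers compute one score and abstain when it is close to zero. RISAN [Kalra et al., 2021] lets the meaning of "close" depend on the input.

Let $\mathcal X\subset\mathbb R^D$. A score $f:\mathcal X\to\mathbb R$ and a rejection function $\rho:\mathcal X\to\mathbb R_+$ define the classifier

$$g(f,\rho)=\begin{cases}+1,& f>\rho,\\ 0\ \ (\text{reject}),& |f|\le\rho,\\ -1,& f<-\rho.\end{cases}$$

For a cost of rejection $d\in(0,\frac12)$, its risk $R_d(f,\rho)$ is the expectation of the 0-d-1 loss

$$L_d(yf,\rho)=\mathbb I[yf<-\rho]+d\,\mathbb I[|f|\le\rho].$$

Write $\eta(x)=P(y=1\mid x)$. The least risk $R_d^*$ is attained by the generalized Bayes classifier $g(2\eta-1,\,1-2d)$ [Chow, 1970], whose bandwidth is constant. A constant bandwidth therefore loses nothing if the score may be arbitrary. This suggests that an instance specific $\rho$ is a convenience, which some additional features could replace. We ask how many are needed.

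**Constant Bandwidth Approaches:** The kernel methods based on the generalized hinge [Bartlett and Wegkamp, 2008], double hinge [Grandvalet et al., 2009] and double ramp [Shah and Manwani, 2019] losses use a constant $\rho$. So does thresholding the softmax output of a binary network [Geifman and El-Yaniv, 2017]. The same model, one score cut at several thresholds, defines the generalized round-rank of an ordinal matrix [Pezeshkpour et al., 2018].

**Approaches with a Learned Rejection Function:** Cortes et al. [2016] and Mao et al. [2024] give examples in which a separate rejector does better than rejection derived from linear scores. These examples fix the class of scores, and they do not bound how far it must be enlarged. Kalra et al. [2021] propose networks with input independent and input dependent $\rho$, but do not compare what the two can represent. We know of no earlier separation that holds against every feature map.

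**Lower Bounds for Linear Methods:** Dimension lower bounds usually come from sign-rank [Forster, 2002; Agarwal et al., 2026] or approximate rank [Klivans and Sherstov, 2010; Jayaram et al., 2026]. Neither applies directly here. Our bound holds even when both decision boundaries have constant sign-rank, and our scores may be arbitrarily large on accepted inputs.

The closest technique is due to Daniely et al. [2014], who study convex surrogates for agnostically learning halfspaces. They average over a hidden direction and then bound the derivative of a polynomial. Lemmas 7 and 8 below adapt this plan. To control the norm of a score, they place label noise on a set that depends on the feature space. We cannot choose such a set freely, because our scores are bounded only on the rejection region of one neuron.

**Proposed Approach:** We show that one such region is enough. For every feature space of moderate dimension on a grid, there is a halfspace whose values determine every score, with small coefficients, at many points on its boundary. The proof combines leverage scores with the convexity of spheres, in the manner of Behrend [1946] and Alon et al. [2012]. Rejecting this halfspace turns a bound on the dimension into a bound on the norm. A score of small norm cannot jump across the rejection band, whereas an instance specific band can close.

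**Key Contributions:**

1. We show that a constant bandwidth needs $N^{1-\Theta(1/D)}$ features, in the worst case, to reproduce a RISAN head on $N$ points of $\mathbb R^D$. On the Boolean cube it needs $2^D/\mathrm{poly}(D)$.
2. We show that ordering $N$ items into three grades can require rank $N^{1-\epsilon}$ although both cuts have constant sign-rank.
3. We separate shallow networks with input dependent and input independent rejection. The exponential gap is tight up to polynomial factors.
4. We translate the separation into statements about risk.

**Paper Organization:** Section 2 gives the bounds on the number of features. Section 3 treats networks and Section 4 treats risk. Section 5 concludes. The proofs are in the Appendix.

## 2 Feature Dimension for Constant Bandwidth Abstention

Let $\mathcal X\subset\mathbb R^D$ be finite. A *head* is a classifier $g(f,\varphi(\ell))$ with $f$ and $\ell$ affine. The activation is either $\varphi(u)=u_+=\max(u,0)$, as in RISAN, or $\varphi(u)=u^2$. Let $\mathcal H_\varphi(\mathcal X)$ be the set of all heads, viewed as functions on $\mathcal X$.

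A feature map with $r$ coordinates gives a linear space of scores of dimension at most $r$. For a set $\mathcal H$ of classifiers, define its *constant bandwidth dimension* $\operatorname{cdim}(\mathcal H)$ as the least dimension of a linear space $V\subseteq\mathbb R^{\mathcal X}$ with the following property: every $h\in\mathcal H$ equals $g(F,\rho)$ for some $F\in V$ and some constant $\rho\ge0$. A lookup table gives $\operatorname{cdim}(\mathcal H)\le|\mathcal X|$.

**Lower Bound.** We prove the lower bound under a weaker requirement. For $0<\theta\le1$, say that $F$ *$\theta$-fits* $h$ if

$$|F(x)|\le1\ \text{ when } h(x)=0,\qquad h(x)F(x)\ge\theta\ \text{ when } h(x)\neq0 .$$

If $h=g(F,\rho)$ on a finite set with $\rho$ constant, then a positive multiple of $F$ 1-fits $h$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for either activation. Let $\mathcal X=\{1,\dots,m\}^D$ with $m\ge2$, let $N=m^D$, and let $0<\theta\le1$. Let $\mathcal G$ be the set of heads with*

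$$f(x)=\langle u,x\rangle+\tfrac12,\qquad \ell(x)=\langle v,x\rangle+v_0,$$

*where $u,v,v_0$ have integer entries of magnitude at most $(Dm/\theta)^C$. If every $h\in\mathcal G$ is $\theta$-fit by a member of the linear space $V$, then*

$$\dim V\ \ge\ \frac{c\,\theta^4N}{(Dm)^{17}}.\tag{1}$$

*Suppose instead that every $h\in\mathcal G$ is $\theta$-fit by a function of norm at most $B$ in the reproducing kernel Hilbert space of a kernel with $k(x,x)\le1$. Then $B^2$ is at least the right side of (1).*

The proof is in Appendix A.1. For $m=2$ and $\theta=1$, the bound is $\Omega(2^D/D^{17})$, so the lookup table is optimal up to a polynomial factor. For fixed $D$, the bound is $\Omega(N^{1-17/D})$. The hard heads are well conditioned, since their weights are polynomially bounded and $\big||f|-\rho\big|\ge\frac12$ everywhere. We have not optimized the constant 17.

**Upper Bound.** The loss of order $1/D$ in the exponent is necessary.

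**Theorem 2.** *For $D\ge2$, either activation, and every set $\mathcal X$ of $N\ge2$ points in $\mathbb R^D$,*

$$\operatorname{cdim}(\mathcal H_\varphi(\mathcal X))\le C_D\,N^{1-1/D}\log^4N,$$

*where $C_D$ depends only on $D$.*

The proof is in Appendix A.2. Thus, for fixed $D\geq 2$ and large $N$, the worst case over $N$-point sets is $N^{1-\Theta(1/D)}$.

**Two Thresholds versus One.** The separation is not caused by the nonlinearity of the ReLU. With $\varphi(u)=u^2$, both $f$ and $\rho$ are linear in the monomials of degree at most two. This gives a statement about matrices. Recall that the sign-rank of a sign pattern is the least rank of a real matrix with those signs.

**Corollary 3.** *For every $\epsilon\in(0,1)$ there are matrices $A$ with entries in $\{-1,0,1\}$ and an arbitrarily large number $N$ of columns such that:*

1. *the sign patterns of $A-\frac12$ and $A+\frac12$ both have sign-rank $O(\epsilon^{-2})$;*
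2. *every real matrix $S$ with $S_{ij}>S_{ik}$ whenever $A_{ij}>A_{ik}$ has rank at least $N^{1-\epsilon}$.*

The proof is in Appendix A.3. In particular, generalized round-rank is not bounded by any function of the sign-ranks of the cuts. In embedding based retrieval [Weller et al., 2025], a third relevance grade can likewise raise the required dimension from a constant to nearly the number of documents.

### 2.1 Example: Classifiers in the Plane

A small example shows why no bound in terms of $D$ alone is possible. Take $N$ points $x_1,\dots,x_N$ on the unit circle. For $i\ne j$ and small $\epsilon>0$, put

$$f(x)=\tfrac12\langle x_i-x_j,x\rangle,\qquad \rho(x)=1-\epsilon-\tfrac12\langle x_i+x_j,x\rangle>0 .$$

This classifier labels $x_i$ positive, labels $x_j$ negative, and rejects the other points.

Suppose that features $\Phi(x)\in\mathbb R^r$ reproduce all these classifiers with constant bandwidths. Then any two feature vectors are the unique maximizer and minimizer of a linear functional. Such *antipodal* sets have at most $2^r$ points [Danzer and Grünbaum, 1962], so $r\ge\log_2N$. Theorem 1 raises this logarithm to nearly $N$.

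## 3 Networks with Input Dependent and Input Independent Rejection

A network learns its features, so we now need one classifier that is hard for all features of a given form. Let the input be $(x,z)$, with $x\in\{0,1\}^D$ and $z=(u,u_0,v,v_0)\in[-1,1]^{2D+2}$. Define

$$f=\langle u,x\rangle+u_0,\qquad \ell=\langle v,x\rangle+v_0,\qquad h^*=g(f,\ell_+).$$

On this domain $u_ix_i=(u_i+2x_i-1)_+-(x_i)_+$ and $u_0=(u_0+1)_+-1$, and the same holds for $v$. Hence $h^*$ is a RISAN with input dependent rejection and one hidden layer of $3D+2$ ReLUs.

We say that a network with affine output $F$ *computes $h^*$ with constant bandwidth* on a set if $h^*=g(F,\rho)$ there for some constant $\rho\ge 0$.

**Theorem 4.** *There is an absolute constant $c'>0$ such that the following hold.*

*(a) On every finite set of inputs, $h^*$ is computed with constant bandwidth by a ReLU network with two hidden layers of widths $3D+2$ and $4$. It is also computed by one with a single hidden layer of width $4\cdot2^D$.*

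*(b) There is a finite set of inputs on which every one hidden layer ReLU network that computes $h^*$ with constant bandwidth has width at least $c'2^D/D^{18}$. The weights may be arbitrary real numbers.*

*(c) There is an integer $W\le\mathrm{poly}(D)$ such that, on the inputs with $Wz\in\mathbb Z^{2D+2}$, width at least $c'2^D/(BD^{18})$ is needed by every one hidden layer network whose first layer weights on $x$ are integers of magnitude at most $B$, where $B\ge1$. The activations and all other weights may be arbitrary.*

The proof is in Appendix A.4. Part (b) uses inputs at exponentially many scales. Part (c) uses inputs of logarithmic precision and restricts some weights instead. Depth separations such as those of Eldan and Shamir [2016] and Safran [2026] concern the approximation of a real valued function. Theorem 4 constrains only the three-way decision, but requires it to be exact.

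## 4 Consequences for the Risk

RISAN is trained with the double sigmoid loss [Shah and Manwani, 2020],

$$L_{ds}(yf,\rho)=2d\,\sigma(yf-\rho)+2(1-d)\,\sigma(yf+\rho),\qquad \sigma(a)=(1+e^{\gamma a})^{-1},$$

where $\gamma>0$. Let $R_{ds}$ denote its risk. Call a distribution *well specified* if its generalized Bayes classifier agrees on the support with a head for which $|f|\ne\rho$ everywhere.

**Theorem 5.** *Let $\mathcal X$, $N$ and $c$ be as in Theorem 1. For every well specified distribution, the infimum of $R_{ds}$ over heads is $2R_d^*$, and every head satisfies $R_d-R_d^*\le R_{ds}-2R_d^*$. In contrast, let $V$ be a linear space of dimension $r$ that contains the constants.*

*(a) If $r<cN/(Dm)^{17}$, there is a well specified distribution such that, for all $F\in V$ and all constants $\rho\ge0$,*

$$R_d(F,\rho)-R_d^*\ge\Delta,\qquad R_{ds}(F,\rho)-2R_d^*\ge2\Delta,\qquad \Delta=\frac{\min(d,\frac12-d)}{r+1}.$$

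*(b) Let $\epsilon\in(0,1)$ and $\theta=\epsilon(\frac12-d)$. If $r<c\theta^4N/(Dm)^{17}$, there is a well specified distribution with $R_d^*\le\epsilon d$ and $\mathbb E[yF(x)]=0$ for all $F\in V$. For every convex loss $L$, the score $F=0$ therefore minimizes $\mathbb E\,L(yF(x))$ over $V$. This score rejects every input and has risk $d$.*

The proof is in Appendix A.5. Part (b) covers the generalized hinge, double hinge and logistic losses. The zero score becomes the unique minimizer after adding any nonnegative penalty that vanishes only at $F=0$.

## 5 Conclusion and Future Work

We showed that replacing one rejection neuron by a constant can force a linear model to become almost a lookup table. It can also force a shallow network to become exponentially wide, although one small additional layer removes this cost.

Three questions remain. The worst case exponent lies between $1-17/D$ and $1-1/D$, and we do not know its value. When $f$ and $\rho$ are both linear in $k$ features, our exponent is $1-O(1/\sqrt k)$, and the square root may be unnecessary. Finally, for arbitrary scores we obtain excess risk of order $1/r$ only. We have not shown that a constant excess risk requires superpolynomially many features.

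## A Appendix

### A.1 Proof of Theorem 1

Throughout, $c_1,c_2,\dots$ are positive absolute constants, and

$$K=\lceil Dm^2\ln N\rceil,\qquad\text{so that}\quad 2\le K\le2D^2m^2\ln m .$$

Call a pair $(Y,U)$ *admissible* if there are $a\in\mathbb Z^D$ with $\|a\|_\infty\le Dm$, $\beta\in\mathbb Z$ and $R>0$ such that

$$\emptyset\ne Y\subseteq\{x\in\mathcal X:\langle a,x\rangle=\beta,\ \|x\|=R\},\qquad U=\{x\in\mathcal X:\langle a,x\rangle>\beta\}.$$

We deduce the theorem from Lemmas 6 and 7, which follow.

*Proof of Theorem 1.* Let $r=\dim V$. We have $r\ge1$, because $\mathcal G$ contains the constant classifier $+1$. We may assume $r\le N/(8D^2m^2)$, since otherwise (1) holds for small $c$.

Take $(Y,U)$ from Lemma 6 and put $\Gamma^2=8D^2m^2r$. By (2), for each $x\in Y$ the map $F|_U\mapsto F(x)$ is a well defined linear functional on $V|_U$, of norm at most $\Gamma/\sqrt N$. So there is $\phi_x\in\mathbb R^U$ with $\|\phi_x\|\le1$ and

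$$F(x)=\Big\langle \tfrac{\Gamma}{\sqrt N}F|_U,\ \phi_x\Big\rangle\quad\text{for all }F\in V .$$

If $h$ rejects all of $U$ and $F$ $\theta$-fits $h$, then $|F|\le1$ on $U$. The first vector then has norm at most $\Gamma$. Lemma 7 gives

$$8D^2m^2r\ \ge\ \frac{c_1\theta^4|Y|}{K^5}\ \ge\ \frac{c_2\theta^4N}{D^{13}m^{14}\ln^5m}.$$

Since $\ln^5m=O(m)$, this proves (1).

For the kernel statement, take $a=0$ and $\beta=0$, so that $U=\emptyset$. The function $\|x\|^2$ takes at most $Dm^2$ values on $\mathcal X$, so it has a level set $Y$ with $|Y|\ge N/(Dm^2)$. Apply Lemma 7 with $\phi_x=k(x,\cdot)$ and $\Gamma=B$. ∎

**Lemma 6.** *Let $V\subseteq\mathbb R^{\mathcal X}$ have dimension $r$, where $1\le r\le N/(8D^2m^2)$. There is an admissible pair with $|Y|\ge N/(6D^3m^4)$ such that*

$$F(x)^2\le\frac{8D^2m^2r}{N}\sum_{x'\in U}F(x')^2\qquad\text{for all }F\in V,\ x\in Y.\tag{2}$$

*Proof.* For $S\subseteq\mathcal X$ and $x\in S$, let $\lambda_S(x)$ be the diagonal entry at $x$ of the orthogonal projection of $\mathbb R^S$ onto $V|_S$. This is the leverage score of $x$ in $S$. Taking the trace and applying Cauchy–Schwarz give

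$$\sum_{x\in S}\lambda_S(x)\le r,\qquad F(x)^2\le\lambda_S(x)\sum_{x'\in S}F(x')^2\quad(F\in V).\tag{3}$$

For a center $q\in\{1,\dots,Dm\}^D$, let

$$S(q,x)=\{x'\in\mathcal X:\|x'-q\|=\|x-q\|\}.$$

As $x_i$ varies, $(x_i-q_i)^2$ changes by at most $2Dm(m-1)$. So for fixed $q$, these spheres partition $\mathcal X$ into at most $2D^2m^2$ parts. By (3),

$$\sum_{x\in\mathcal X}\lambda_{S(q,x)}(x)\le2D^2m^2r .$$

Put $\lambda=4D^2m^2r/N\le\frac12$, and call $(q,x)$ *good* if $\lambda_{S(q,x)}(x)\le\lambda$. By Markov's inequality, there are at least $(Dm)^DN/2$ good pairs. For a good pair, moving the term $x'=x$ to the left in (3) gives

$$F(x)^2\le2\lambda\sum_{x'\in S(q,x)\setminus\{x\}}F(x')^2.\tag{4}$$

Group the good pairs by $a=q-x$, $\beta=\langle a,x\rangle$ and $R=\|x\|$. We have $\|a\|_\infty\le Dm$, and $a$ takes at most $((D+1)m)^D\le e(Dm)^D$ values. Given $a$, there are at most $D^2m^2$ values of $\beta$ and $Dm^2$ values of $R$. Some group therefore has at least $N/(2eD^3m^4)$ pairs. Let $Y$ consist of their points $x$, which are distinct because $q=x+a$.

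Let $x\in Y$ and $x'\in S(x+a,x)\setminus\{x\}$. Expanding $\|x'-x-a\|^2=\|a\|^2$ gives

$$\langle a,x'\rangle-\beta=\tfrac12\|x'-x\|^2>0.$$

Thus $x'\in U$, and (2) follows from (4). ∎

For the next two lemmas, put $\delta=K^{-2}$ and $\tau=\theta/(2000K^2)$. Define three rectangles in $[-1,1]^2$:

$$\Omega_0=[\delta,1]\times[-1,1],\qquad \Omega_\pm=\{(s,t):-\delta\sqrt\tau/8\le s\le0,\ \ \tau\le\pm t\le2\tau\}.$$

**Lemma 7.** *Let $(Y,U)$ be admissible, and let $\phi_x$, $x\in Y$, be vectors of norm at most 1 in a Hilbert space. Suppose that for every $h\in\mathcal G$ that rejects all of $U$, there is $w_h$ with $\|w_h\|\le\Gamma$ such that $x\mapsto\langle w_h,\phi_x\rangle$ $\theta$-fits $h$ on $Y$. Then $\Gamma^2\ge c_1\theta^4|Y|/K^5$.*

*Proof.* **Step 1: a random head.** Let $b,b'$ be independent standard Gaussian vectors in $\mathbb R^D$, and put

$$s(x)=\langle b,x\rangle/R,\qquad t(x)=\langle b',x\rangle/R,\qquad G_x=(s(x),t(x)).$$

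For $x\in Y$, the vector $G_x$ is a standard Gaussian in $\mathbb R^2$. Let $E$ be the event $\|b\|^2+\|b'\|^2\le4D$. Since $R\ge1$, on $E$ we have $|s(x)|,|t(x)|\le2Dm$ for all $x\in\mathcal X$.

Let $Q=\lceil4Dm/\tau\rceil$ and $M=8DmK^2$, and let $[\cdot]$ round each coordinate to a nearest integer. On $E$, let $h$ be the head with

$$f(x)=\big\langle[\varphi(Q)b'/R],x\big\rangle+\tfrac12,\qquad \ell(x)=QM(\langle a,x\rangle-\beta)+\big\langle[2Qb/(\delta R)],x\big\rangle .$$

All coefficients are bounded by a fixed polynomial in $Dm/\theta\ge2$. Hence $h\in\mathcal G$ for a suitable absolute constant $C$.

Put $\tilde f=f/\varphi(Q)$ and $\tilde\ell=\ell/Q$. Then $h=g(\tilde f,\varphi(\tilde\ell))$, and on $\mathcal X$

$$|\tilde f-t|\le\tau/4,\qquad \big|\tilde\ell-M(\langle a,x\rangle-\beta)-2s/\delta\big|\le\tau/4 .$$

Both activations satisfy $\varphi(u)\ge u$ for $u\ge1$. We obtain three facts.

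- If $x\in U$, then $\tilde\ell\ge4DmK^2-1\ge2Dm+1\ge|\tilde f|$. So $h(x)=0$.
- If $x\in Y$ and $G_x\in\Omega_0$, then $\tilde\ell\ge\frac32\ge|\tilde f|$. So $h(x)=0$.
- If $x\in Y$ and $G_x\in\Omega_\pm$, then $-\sqrt\tau/2\le\tilde\ell\le\tau/4$, which gives $\varphi(\tilde\ell)\le\tau/4$. Also $\pm\tilde f\ge3\tau/4$. So $h(x)=\pm1$.

By the first fact, we may set $w=w_h$ on $E$ and $w=0$ off $E$. This random vector takes finitely many values and has $\|w\|\le\Gamma$.

**Step 2: averaging.** Define a bounded function on $\mathbb R^2$ by

$$\bar F(s,t)=\frac1{|Y|}\sum_{x\in Y}\mathbb E\big[\langle w,\phi_x\rangle\ \big|\ G_x=(s,t)\big].$$

Given $G_x=(s,t)\in[-1,1]^2$, the mean of $\|b\|^2+\|b'\|^2$ is $s^2+t^2+2(D-1)\le2D$. So $E$ has conditional probability at least $\frac12$. By the last two facts of Step 1, almost everywhere

$$|\bar F|\le1\ \text{ on }\Omega_0,\qquad \pm\bar F\ge\theta/2\ \text{ on }\Omega_\pm.\tag{5}$$

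**Step 3: the average is close to a polynomial.** Work in $L_2$ of the standard Gaussian measure on $\mathbb R^2$. Let $p$ be the projection of $\bar F$ onto the polynomials of degree at most $K$, and let $\psi=\bar F-p$.

For distinct $x,x'\in Y$, the jointly Gaussian vectors $G_x,G_{x'}$ have cross-covariance $\mu I$, where $\mu=\langle x,x'\rangle/R^2$. Here $\langle x,x'\rangle$ is a positive integer smaller than the integer $R^2\le Dm^2$. Hence $0<\mu\le1-1/(Dm^2)$.

If $\psi_j$ is the Hermite component of $\psi$ of degree $j$, then $\mathbb E\,\psi(G_x)\psi(G_{x'})=\sum_j\mu^j\|\psi_j\|^2$ [O'Donnell, 2014, Chapter 11]. Only $j>K$ contributes, so this quantity lies in $[0,\|\psi\|^2/N]$. Therefore

$$\mathbb E\Big\|\sum_{x\in Y}\psi(G_x)\phi_x\Big\|^2\le\Big(|Y|+\frac{|Y|^2}{N}\Big)\|\psi\|^2\le2|Y|\,\|\psi\|^2 .$$

By Cauchy–Schwarz,

$$\|\psi\|^2=\langle\bar F,\psi\rangle=\frac1{|Y|}\mathbb E\Big\langle w,\sum_{x\in Y}\psi(G_x)\phi_x\Big\rangle\le\Gamma\sqrt{2/|Y|}\;\|\psi\| .$$

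Thus $\|\psi\|^2\le2\Gamma^2/|Y|$.

On the other hand, the Gaussian density is at least $1/(2\pi e)$ on $[-1,1]^2$. By (5) and Lemma 8, $\|\psi\|^2\ge c_3\theta^4K^{-5}/(2\pi e)$. Comparing the two bounds proves the lemma. ∎

**Lemma 8.** *If a measurable function $\bar F$ satisfies (5) almost everywhere, then every polynomial $p$ of degree at most $K$ satisfies*

$$\int_{[-1,1]^2}(\bar F-p)^2\ge c_3\,\theta^4K^{-5}.$$

*Proof.* We use two classical inequalities [Borwein and Erdélyi, 1995]. Let $P$ be a univariate polynomial of degree at most $K$ with $|P|\le1$ on $[-1,1]$. Markov's inequality gives $|P'|\le K^2$ on $[-1,1]$. Chebyshev's inequality gives $|P(\pm(1+u))|\le T_K(1+u)\le e^{K\sqrt{2u}}$ for $u\ge0$, where $T_K$ is the Chebyshev polynomial.

Let $\Lambda=\max_{\Omega_0}|p|$. Since $\delta\le\frac14$, on $\Omega_0$ we have $|\partial_tp|\le K^2\Lambda$ and $|\partial_sp|\le3K^2\Lambda$.

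Suppose $\Lambda\ge4$. Take a square of side $1/(8K^2)$ in $\Omega_0$ that contains a maximizer of $|p|$. On this square $|p|\ge\Lambda/2\ge2$, while $|\bar F|\le1$. So the integral is at least $1/(64K^4)$.

Suppose $\Lambda<4$. For each $t\in[-1,1]$, the polynomial $s\mapsto\partial_tp(s,t)$ is bounded by $4K^2$ on $[\delta,1]$. When this interval is rescaled to $[-1,1]$, the points of $[-\delta,0]$ lie within $8\delta$ of it. Hence

$$|\partial_tp|\le4e^4K^2\le220K^2\quad\text{on }[-\delta,0]\times[-1,1].$$

For almost every $(s,t)\in\Omega_+$, it follows that

$$|p(s,t)-p(s,-t)|\le880K^2\tau\le\theta/2,\qquad \bar F(s,t)-\bar F(s,-t)\ge\theta .$$

The values of $(\bar F-p)^2$ at $(s,t)$ and $(s,-t)$ therefore sum to at least $\theta^2/8$. The area of $\Omega_+$ is $\delta\tau^{3/2}/8$. So the integral is at least a constant times $\theta^{7/2}K^{-5}\ge\theta^4K^{-5}$. ∎

### A.2 Proof of Theorem 2

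We use a path with few crossings, as Alon et al. [2016] do for sign-rank, followed by a random projection. Implied constants depend on $D$.

Consider the sets $\{x:P(x)>0\}$ with $P$ a polynomial of degree at most two. Any $k$ of them cut $\mathbb R^D$ into $O(k^D)$ membership classes [Warren, 1968]. For a set system with this property, any $N$ points can be ordered so that each set separates only $O(N^{1-1/D}\log N)$ consecutive pairs [Chazelle and Welzl, 1989]. Fix such an order on $\mathcal X$.

A head is determined by at most four of these sets. They come from $\pm f$ and $\pm f-\ell$ for the ReLU, and from $\pm f-\ell^2$ for the square. Hence there are $N^{O(1)}$ heads, by Sauer's lemma. Also, each head $h$ splits the order into $O(N^{1-1/D}\log N)$ runs on which it is constant.

Write each run as a disjoint union of $O(\log N)$ dyadic intervals. Index coordinates by all dyadic intervals. Let $w_h$ record the value of $h$ on the chosen intervals and be zero elsewhere. Let $e_x$ indicate the intervals containing $x$. Then

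$$h(x)=\langle w_h,e_x\rangle,\qquad \|w_h\|^2\|e_x\|^2=O(N^{1-1/D}\log^3N).$$

For any $n$ vectors and $0<\epsilon<1$, some linear map to dimension $O(\epsilon^{-2}\log n)$ preserves each inner product up to $\epsilon$ times the product of the norms [Arriaga and Vempala, 2006]. We thus obtain $O(N^{1-1/D}\log^4N)$ features such that every $h$ has a linear score $F$ with $|F-h|\le\frac13$ on $\mathcal X$. Then $h=g(F,\frac12)$. ∎

### A.3 Proof of Corollary 3

Take $D=\lceil18/\epsilon\rceil$, $\varphi(u)=u^2$ and $\theta=1$. Let the rows of $A$ be the members of $\mathcal G$. The functions $f-\ell^2$ and $f+\ell^2$ have the signs of $h-\frac12$ and $h+\frac12$ on $\mathcal X$. They have degree at most two, so both sign-ranks are at most $\binom{D+2}2$.

Suppose a row $F$ of $S$ orders $\mathcal X$ consistently with $h$. Choose thresholds $\alpha<\alpha'$ that separate the three grades. Then

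$$h=g\Big(F-\frac{\alpha+\alpha'}2,\ \frac{\alpha'-\alpha}2\Big).$$

Apply Theorem 1 to the span of the rows of $S$ and the constants. This gives $\operatorname{rank}S\ge cD^{-17}N^{1-17/D}-1$, which exceeds $N^{1-\epsilon}$ for large $m$. ∎

### A.4 Proof of Theorem 4

**Part (a).** Choose $T>0$ so that $T|f|\ge1$ at all the given inputs with $f\ne0$. Put

$$F=(Tf+1)_+-(Tf-1)_+-1+(f-\ell)_+-(-f-\ell)_+ .$$

The first three terms equal $\operatorname{sign}f$. If $f>0$, the last two terms have a nonnegative sum, which is positive exactly when $f>\ell_+$. Also, $F$ is odd in $f$. Hence $h^*=g(F,1)$, and $F$ uses four ReLUs on top of the hidden layer that computes $f$ and $\ell$.

For one hidden layer, make a copy of these four units for each $x^0\in\{0,1\}^D$, using the linear functions $f(x^0,z)$ and $\ell(x^0,z)$ of $z$. Subtract a large multiple of $\|x-x^0\|_1$ from each of their inputs. This function is affine on the cube, and it switches the copy off unless $x=x^0$.

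**The input grid.** Let $\mathcal G$ be the family of Theorem 1 for the ReLU with $m=2$ and $\theta=1$, translated to $\{0,1\}^D$. Its coefficients are multiples of $\frac12$ and are bounded by $\mathrm{poly}(D)$. The function $h^*(\cdot,z)$ is unchanged by positive scaling of $z$. So for some integer $W\le\mathrm{poly}(D)$, every member of $\mathcal G$ equals $h^*(\cdot,z)$ for a point $z$ of

$$Z=\{z\in[-1,1]^{2D+2}:Wz\in\mathbb Z^{2D+2}\}.$$

Below, $H\ge1$ is the width of a network $F$ that computes $h^*$ with constant bandwidth.

**Part (c).** For fixed $z$, unit $j$ is a function of $\langle w_j,x\rangle$, where $w_j$ is its weight vector on $x$. This inner product takes at most $DB+1$ values. All the functions $F(\cdot,z)$ therefore lie in the span of the indicators of these level sets. This span has dimension at most $H(DB+1)$, and Theorem 1 gives the claim.

**Part (b).** We use a folklore fact. For every finite $Z'\subset\mathbb R^n$ there is $A\ge1$ such that, for every linear form $\omega$, the nonzero values of $|\omega|$ on $Z'$ are covered by at most $n$ intervals $[\mu,A\mu]$ with $\mu>0$.

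To see this, successively choose $z_i$ to minimize $|\omega|$ over the points of $Z'$ outside the span of $z_1,\dots,z_{i-1}$. The numbers $\mu_i=|\omega(z_i)|$ are nondecreasing. For nonzero $z\in Z'$, let $i$ be least with $z\in\operatorname{span}(z_1,\dots,z_i)$. Then $\mu_i\le|\omega(z)|\le A\mu_i$. Here $A$ bounds the $\ell_1$ norm of the coefficients in all expansions of points of $Z'$ in linearly independent subsets of $Z'$.

Choose one $A$ that works for both $Z$ and $\{(x,1):x\in\{0,1\}^D\}$. Let

$$\lambda_i=(2A^2)^{-i},\qquad 0\le i\le2^{D+1}(D+1)^2 .$$

The finite set of inputs consists of all $(x,\lambda_iz)$ with $x\in\{0,1\}^D$ and $z\in Z$.

We may assume $H\le2^D$. Write the input of unit $j$ as $\alpha_j(x)+\omega_j(z)$, with $\alpha_j$ affine and $\omega_j$ linear. Cover the nonzero values of $|\alpha_j|$ by at most $D+1$ intervals $I$, and those of $|\omega_j|$ on $Z$ by at most $2D+2$ intervals $J$.

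A given $I$ meets $\lambda J$ only when $\lambda$ lies in an interval whose endpoints have ratio $A^2$. This happens for at most one $\lambda_i$. Over all units there are at most $2H(D+1)^2$ pairs $(I,J)$. So for some $\lambda=\lambda_i$, no such pair meets.

For each $j$, partition the cube by the sign of $\alpha_j$ and the first interval $I$ containing $|\alpha_j|$, with one more cell for $\alpha_j=0$. There are at most $2D+3$ cells. For every $z\in Z$, the number $\lambda|\omega_j(z)|$ lies outside all these intervals $I$. Thus $\alpha_j(x)+\lambda\omega_j(z)$ has constant sign on each cell. On a cell, unit $j$ is therefore either zero or $\alpha_j(x)$ plus a constant.

It follows that all the functions $F(\cdot,\lambda z)$, $z\in Z$, lie in the span of $\mathbb I_P$ and $\alpha_j\mathbb I_P$, taken over the units $j$ and their cells $P$. This span has dimension at most $(4D+6)H$. Since $h^*(\cdot,\lambda z)=h^*(\cdot,z)$, Theorem 1 applies to it and gives the claim. ∎

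### A.5 Proof of Theorem 5

**The double sigmoid risk.** Let $\xi$ be an independent, symmetric logistic variable with $P(a+\xi\le0)=\sigma(a)$. Since $L_d(a,\rho)=d\,\mathbb I[a\le\rho]+(1-d)\,\mathbb I[a<-\rho]$, we have

$$R_{ds}(f,\rho)=2\,\mathbb E_\xi\,R_d(f+\xi,\rho)\ge2R_d^*.\tag{6}$$

If a head is Bayes optimal and $|f|\ne\rho$, then $R_{ds}(Tf,T\rho)\to2R_d^*$ as $T\to\infty$. The scaled pair is again a head. So the infimum is $2R_d^*$.

The conditional 0-d-1 risk at $x$ is

$$d+(1-d-\eta)\,\mathbb I[f>\rho]+(\eta-d)\,\mathbb I[f<-\rho].$$

The Bayes classifier minimizes the last two terms separately. Adding $\xi$ to $f$ leaves each indicator unchanged with probability at least $\frac12$. Hence

$$R_d(f,\rho)-R_d^*\le2\big(\mathbb E_\xi R_d(f+\xi,\rho)-R_d^*\big)=R_{ds}(f,\rho)-2R_d^* .$$

**Part (a).** By Theorem 1, some $h\in\mathcal G$ is not 1-fit by any $F\in V$. Each point of $\mathcal X$ imposes a convex constraint on $F$. By Helly's theorem, the constraints from some set $S$ of at most $r+1$ points are already inconsistent.

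Let $x$ be uniform on $S$, with $\eta=(1+h)/2$. Then $h$ is the generalized Bayes classifier. Every $g(F,\rho)$ with $F\in V$ and constant $\rho$ differs from $h$ somewhere on $S$. At that point its excess conditional risk is at least $\min(d,\frac12-d)$. This proves the first inequality. The second follows from (6), because $F+\xi\in V$.

**Part (b).** By Theorem 1, some $h\in\mathcal G$ is not $\theta$-fit by any $F\in V$. By Farkas' lemma, there are numbers $p_x\ge0$ at the accepted points and $q_x\in\mathbb R$ at the rejected points such that

$$\sum_{h(x)\ne0}p_xh(x)F(x)+\sum_{h(x)=0}q_xF(x)=0\quad\text{for all }F\in V,\qquad \sum|q_x|<\theta\sum p_x .$$

Put $\nu=\frac12-d$. Give each accepted point mass $p_x$ and label $h(x)$. Give each rejected point mass $|q_x|/\nu$ and a label of mean $\nu\operatorname{sign}q_x$. Normalize the total mass to one.

The first relation says that $\mathbb E[yF(x)]=0$ on $V$. At the rejected points $d<\eta<1-d$, so $h$ is the generalized Bayes classifier. These points have total probability less than $\theta/\nu=\epsilon$, and $h$ makes no errors elsewhere. Thus $R_d^*\le\epsilon d$. Finally, Jensen's inequality gives $\mathbb E\,L(yF(x))\ge L(0)$ for every convex $L$ and every $F\in V$. ∎
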